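\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\argmin}{\operatorname{argmin}}

\title{Greedy Algorithms with Limited Memory for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the convergence rate of weak greedy algorithms in Hilbert spaces depends on their memory. For smooth convex objectives and dictionaries with Kolmogorov widths $n^{-s}$, the optimal error after $m$ steps with $k\le m$ stored vectors is $m^{-1}k^{-2s}$, up to a factor $m^{\eps}$, where $\eps$ tends to zero with the weakness parameter. The lower bound extends to arbitrary randomized algorithms with a limited number of bits. It gives the sharp tradeoff between memory and queries for the convex feasibility problem at polynomial accuracy.

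\medskip
\noindent{\bf Key Words:} Greedy Algorithms, Convex Optimization, Limited Memory, Lower Bounds.
\end{abstract}

\maketitle

\section{Introduction}

Greedy methods approximate the solution of the problem
$$
\inf_{x\in H}E(x),
$$
where $E$ is a convex function on a real Hilbert space $H$, by a linear combination $x_m$ of $m$ elements from a dictionary $\D$. Here, a dictionary is a set of unit vectors with dense span. At Step $m$, one finds an element $\varphi_m\in\D$ whose correlation with $E'(x_{m-1})$ is maximal up to a factor $\ell\in(0,1]$, called the weakness parameter. The methods differ in what they do with this element, see \cite{Z,T,GP}. The Weak Chebyshev Greedy Algorithm keeps everything that it has found and computes
$$
x_m:=\argmin\{E(x):\ x\in\spn\{\varphi_1,\ldots,\varphi_m\}\}.
$$
The Rescaled Pure Greedy Algorithm {\bf RPGA(co)} of Gao and Petrova \cite{GP} keeps one vector and sets
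$$
x_m:=t_m(x_{m-1}-\lambda_m\varphi_m),
$$
with an explicit $\lambda_m$ and a line search for $t_m$. If $E$ has smoothness $q\in(1,2]$, both have error ${\mathcal O}(m^{1-q})$. Thus, for general dictionaries, the cheap algorithm has the same guarantee as the expensive one.

The guarantees separate when the dictionary is compact. Siegel and Xu \cite{SX} proved that if the entropy numbers of the convex hull of $\pm\D$ decay like $n^{-1/2-s}$, then for $E(x)=\|x-\bar x\|^2$ the Chebyshev (orthogonal) algorithm has error ${\mathcal O}(m^{-1-2s})$. See also \cite{LS} and, for kernel methods, \cite{WSH}. It is natural to ask whether a few stored vectors, combined in a clever way, can again do the work of the full projection, and if not, how many are needed.

In this paper, we answer this question for $q=2$. If the Kolmogorov widths of $\D$ decay like $n^{-s}$, a block version of rescaling that stores $k\le m$ vectors has error
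$$
{\mathcal O}(m^{-1}k^{-2s})
$$
for every fixed $\ell$. This part is a simple combination of known arguments. Our main result is the converse. For every $\eps>0$ there is a weakness parameter $\ell>0$, independent of $k$ and $m$, for which no algorithm that stores $k$ vectors can guarantee an error smaller than $c\,m^{-1-\eps}k^{-2s}$. This holds even if its coefficients are chosen with full knowledge of the dictionary. Hence, among guarantees whose exponent does not depend on $\ell$, the one for {\bf RPGA(co)} is optimal for bounded memory, however large $s$ is, and the rate of the Chebyshev algorithm requires $m^{1-o(1)}$ vectors. For $\ell$ close to $1$ we prove a weaker polynomial lower bound, and the sharp exponent in that range remains open.

The proof also applies to algorithms that perform arbitrary computations but keep a limited number of bits between steps. This model was proposed by Woodworth and Srebro \cite{WS} and studied in \cite{MSSV,BZJ,CP,B}. Consider the problem of finding a point in a convex subset of the unit ball of $\R^d$ that contains a ball of radius $\delta$, by means of a separation oracle. Up to logarithms, gradient descent uses $d$ bits and $\delta^{-2}$ queries, while cutting plane methods use $d^2$ bits and $d$ queries. The strongest lower bounds known to us are due to Blanchard \cite{B}. For $\delta\ge e^{-d^{o(1)}}$, algorithms with fewer than $d^{1+u}$ bits need
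$$
d^{-0.01u}\,\delta^{-2\frac{1-u}{1+1.01u}+o(1)}
\qquad\text{or}\qquad
d^{-2u}\,\delta^{-2(1-4u)+o(1)}
$$
queries, in the deterministic and in the randomized case, respectively. These exponents vanish at $u=1$ and $u=1/4$. We show that if $\delta$ is polynomially small in $d$, then for every $u<1$ the full $\delta^{-2+o(1)}$ queries are necessary, also for randomized algorithms. Our oracle may depend on the earlier queries.

We borrow two ideas from this literature. The first, from \cite{MSSV}, is that it takes much information to produce many robustly independent vectors near the kernel of a random matrix. The second, from \cite{B}, is to stack such tasks in levels, so that their costs multiply. The new ingredient is the choice of the answers. They come from a coarse net, so that an answer with correlation $\mu$ in dimension $N$ is specified by about $\mu^2N$ bits. As a result, each level costs a factor of order $\mu$ in accuracy and multiplies the number of steps by almost $\mu^{-2}$, even when the memory is almost quadratic. The device of repeating old answers to keep the record of a run short is familiar from adaptive data analysis, see \cite{DF}.

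In \S\ref{prel}, we define the two memory models and prove three auxiliary lemmas. The algorithm and its convergence rate are given in \S\ref{upper}, and the lower bounds in \S\ref{lower}. The feasibility problem is treated in \S\ref{feas}.

\section{Preliminaries}\label{prel}

We consider convex, Fr\'echet differentiable functions $E:H\to\R$ with the following two properties.
\begin{itemize}
\item {\bf Condition 0:} The set $\{x:\ E(x)\le E(0)\}$ is bounded.
\item {\bf Uniform Smoothness (US):} For some $\alpha>0$ and $1<q\le2$,
$$
E(x')-E(x)-\lan E'(x),x'-x\ran\le\alpha\|x'-x\|^q,\qquad x,x'\in H.
$$
\end{itemize}
We fix a minimizer $\bar x$ of $E$, and write $e_m:=E(x_m)-E(\bar x)$ and
$$
\|\bar x\|_1:=\inf\Big\{\sum_{\varphi\in\D}|c_\varphi|:\ \bar x=\sum_{\varphi\in\D}c_\varphi\varphi\Big\}.
$$
The Kolmogorov width $d_n(\D)$ is the infimum of $\sup_{\varphi\in\D}\dist(\varphi,V)$ over subspaces $V$ of dimension at most $n$. The entropy number ${\mathcal E}_n(\D)$ is the infimum of the radii for which $2^n$ balls cover the convex hull of $\pm\D$. Given $s>0$, we measure compactness by one of the conditions
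\begin{itemize}
\item {\bf (W):} $d_n(\D)\le n^{-s}$ for all $n\ge1$;
\item {\bf (E):} ${\mathcal E}_n(\D)\le C_0n^{-1/2-s}$ for all $n\geq1$.
\end{itemize}

Next, we specify the algorithms to which our lower bounds apply. At Step $t$, an algorithm submits a {\it query} $r_t\in H$ and receives an {\it answer} $\varphi_t\in\D$ with
\begin{equation}\label{weak}
|\lan r_t,\varphi_t\ran|\ge\ell\sup_{\varphi\in\D}|\lan r_t,\varphi\ran|.
\end{equation}
As usual for weak algorithms, an error estimate has to hold for every {\it realization}, that is, for every choice of answers satisfying \eqref{weak}. The output $x_m$ may be any element of $\spn\{\varphi_1,\ldots,\varphi_m\}$. Memory restricts only the way in which the queries are formed.
\begin{itemize}
\item {\bf $k$-vector algorithms:} For a subspace $V$, let $V^\sharp:=\spn(V\cup E'(V))$. The algorithm maintains subspaces $V_t$ such that
$$
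V_0=\{0\},\quad\dim V_t\le k,\quad r_t\in V_{t-1}^\sharp,\quad V_t\subset(V_{t-1}+\R\varphi_t)^\sharp.
$$
Its choices are otherwise arbitrary, and may depend on $E$, $\D$ and the entire history.
\item {\bf $M$-bit algorithms:} Between steps, the algorithm keeps a state in $\{0,1\}^M$, which is initially zero. The query $r_t$ is a function of $t$ and the state, and the next state is a function of $t$, the state and $\varphi_t$. These are arbitrary measurable functions. They may depend on $H$, $E$ and a random seed, but not on $\D$.
\end{itemize}
The {\bf RPGA(co)}, its weak version, and the greedy algorithms with relaxation from \cite{T} are $1$-vector algorithms. Momentum or averaging adds a bounded number of vectors. For $E(x)=\|x-\bar x\|^2$ we have $V^\sharp=V+\R\bar x$.

We denote by $P_V$ the orthogonal projection onto $V$, and use three standard facts. The Euclidean unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. For $0<\theta\le1$, every subset of the unit ball of an $n$-dimensional normed space contains a $\theta$-net of itself with at most $(3/\theta)^n$ points. An $n\times n'$ matrix with independent standard Gaussian entries has norm larger than $\sqrt n+\sqrt{n'}+u$ with probability at most $e^{-u^2/2}$, see \cite{DS}.

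The first lemma is essentially known, see \cite{DPW} for widths and \cite{LS} for entropy.

\begin{lemma}\label{volume}
Let $\D$ satisfy {\bf (W)} or {\bf (E)}, let $\varphi_1,\ldots,\varphi_k\in\D$, and put $\delta_i:=\dist(\varphi_i,\spn\{\varphi_1,\ldots,\varphi_{i-1}\})$. Then $(\delta_1\cdots\delta_k)^{1/k}\le C_1k^{-s}$, where $C_1=C_1(s,C_0)$.
\end{lemma}

\begin{proof}
The product of the $\delta_i$ equals the product of the singular values $\varsigma_1\ge\cdots\ge\varsigma_k$ of the matrix with columns $\varphi_i$. We have $\sum_{i>n}\varsigma_i^2\le k\,d_n(\D)^2$. Under {\bf (W)}, the choice $n=\lfloor i/2\rfloor$ gives $\varsigma_i\le(2k/i)^{1/2}(3/i)^s$, and the claim follows from $k!\ge(k/e)^k$. Under {\bf (E)}, note that the convex hull of the $\pm\varphi_i$ has $k$-dimensional volume $2^k\delta_1\cdots\delta_k/k!$. Comparison with the volume of $2^k$ balls gives $(\delta_1\cdots\delta_k)^{1/k}\le\sqrt{2\pi ek}\,{\mathcal E}_k(\D)$.
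\end{proof}

The second lemma is a version of the elliptical potential argument, see for example \cite{APS}.

\begin{lemma}\label{potential}
Let $0<\ell<\mu\le1$, and set
\begin{equation}\label{kappa}
\gamma:=\sqrt{\mu^2-\ell^2},\qquad\kappa:=9(\mu/\gamma)^2\ln(2/\gamma^2).
\end{equation}
Let $y_i,z_i$, $i=1,\ldots,\nu$, be unit vectors with
$$
\lan y_i,z_i\ran\ge\mu,\qquad\|P_{\spn\{y_1,\ldots,y_{i-1}\}}z_i\|\le\ell.
$$
If a finite dimensional subspace $W$ satisfies $\dist(z_i,W)\le\gamma/2$ for all $i$, then $\nu\le\kappa\dim W$.
\end{lemma}

\begin{proof}
Since $\mu>\ell$, the $y_i$ are linearly independent. Their Gram--Schmidt orthonormalization $\{u_i\}$ satisfies $|\lan u_i,z_i\ran|\ge\gamma$. Put $g_i:=P_Wu_i$, $v_i:=P_Wz_i$, and consider on $W$ the operators
$$
\Sigma_i:=\gamma^2I+\sum_{j\le i}g_jg_j^T.
$$
Their eigenvalues lie in $[\gamma^2,2]$, because the $u_j$ are orthonormal. We have $|\lan g_i,v_i\ran|=|\lan u_i,v_i\ran|\ge\gamma/2$ and
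$$
\lan\Sigma_{i-1}v_i,v_i\ran\le\gamma^2+(\ell+\gamma/2)^2\le2\mu^2.
$$
By the Cauchy--Schwarz inequality,
$$
\frac{\det\Sigma_i}{\det\Sigma_{i-1}}=1+\lan\Sigma_{i-1}^{-1}g_i,g_i\ran
\ge1+\frac{\gamma^2}{8\mu^2}\ge\exp\Big(\frac{\gamma^2}{9\mu^2}\Big).
$$
The product of these ratios is at most $(2/\gamma^2)^{\dim W}$, which gives the claim.
\end{proof}

We say that a matrix $G$ is {\it $\eta$-small} on a subspace if $\|Gv\|\le\eta\|v\|$ for all $v$ in this subspace.

\begin{lemma}\label{gauss}
Let $G$ have at least $N/2$ rows, at most $N/4$ columns, and independent centered Gaussian entries of variance $1/(36N)$. Let $h\ge0$, $\eta:=e^{-8-4h}$ and $n\ge1$. The probability that $\|G\|\le1$ and $G$ is $\eta$-small on some $n$-dimensional subspace is at most $e^{-hnN}$.
\end{lemma}

\begin{proof}
Take an $\eta$-net, in the operator norm, of the set of isometries from $\R^n$ into the domain of $G$, with at most $(3/\eta)^{nN/4}$ elements. If the event occurs, then $\|GJ\|\le2\eta$ for some $J$ in the net. For fixed $J$, the $n$ columns of $GJ$ are independent and have the same law as a column of $G$. Bounding the density by its maximum, we see that a standard Gaussian vector in $\R^p$ has norm at most $u\sqrt p$ with probability at most $(u\sqrt e)^p$. Therefore, each column has norm at most $2\eta$ with probability at most $(12\sqrt{2e}\,\eta)^{N/2}\le(28\eta)^{N/2}$. The union bound gives $(3\cdot28^2\eta)^{nN/4}\le(e^8\eta)^{nN/4}=e^{-hnN}$.
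\end{proof}

\section{The Block Rescaled Greedy Algorithm for Convex Optimization}\label{upper}

The following algorithm works in blocks of $k$ steps. Inside a block, it optimizes the coefficients of the new elements and rescales the old approximant as a whole.

\medskip
\noindent{\bf BRGA(co)($k,\ell,\D$)}:
\begin{itemize}
\item {\bf Step $0$}: Put $x_0:=0$.
\item {\bf Step $t$}: Let $p$ be the largest multiple of $k$ smaller than $t$. Obtain $\varphi_t$ from \eqref{weak} with $r_t:=E'(x_{t-1})$, and take
$$
x_t\in\argmin\{E(x):\ x\in\spn\{x_p,\varphi_{p+1},\ldots,\varphi_t\}\}.
$$
\item If $t=p+k$, discard all vectors except $x_t$.
\end{itemize}
This is a $k$-vector algorithm. For $k=1$ it is the algorithm with free relaxation from \cite{T}, and its first $k$ steps are those of the Chebyshev algorithm. Its analysis combines the argument of \cite{GP} with Lemma \ref{volume}.

\begin{theorem}\label{thupper}
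Let $E$ satisfy {\bf Condition 0} and the {\bf US} condition, let $\D$ satisfy {\bf (W)} or {\bf (E)}, and let $\|\bar x\|_1<\infty$. Then every realization of the {\bf BRGA(co)}$(k,\ell,\D)$ satisfies
$$
e_m\le C\alpha\,\ell^{-q}\|\bar x\|_1^q\,m^{1-q}k^{-qs},\qquad m\ge k,
$$
with $C=C(q,s,C_0)$.
\end{theorem}

\begin{proof}
The errors do not increase, so we can assume that $e_0,\ldots,e_m$ are positive. The gradient $r_t$ is orthogonal to $x_{t-1}$ and to $\varphi_{p+1},\ldots,\varphi_{t-1}$. Convexity and \eqref{weak} give
$$
e_{t-1}\le\lan r_t,x_{t-1}-\bar x\ran=-\lan r_t,\bar x\ran\le\ell^{-1}\|\bar x\|_1|\lan r_t,\varphi_t\ran|.
$$
Hence, the component of $\varphi_t$ orthogonal to $\varphi_{p+1},\ldots,\varphi_{t-1}$ has norm $\delta_t>0$. Along one of the two unit vectors parallel to it, $E$ has derivative at most $-g$ at $x_{t-1}$, where $g:=\ell e_{t-1}/(\delta_t\|\bar x\|_1)$.

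Put $\chi:=1/(q-1)\ge1$. By the {\bf US} condition, a step of length $(g/2\alpha)^\chi$ in this direction decreases $E$ by at least $\frac12(2\alpha)^{-\chi}g^{q\chi}$. Therefore
$$
e_t\le e_{t-1}\big(1-c\,\delta_t^{-q\chi}e_{t-1}^\chi\big),\qquad
c:=\tfrac12(2\alpha)^{-\chi}\big(\ell/\|\bar x\|_1\big)^{q\chi},
$$
which implies $e_t^{-\chi}\ge e_{t-1}^{-\chi}+c\,\delta_t^{-q\chi}$. By Lemma \ref{volume} and the inequality of the arithmetic and geometric means, the sum of $\delta_t^{-q\chi}$ over a complete block is at least $k(C_1k^{-s})^{-q\chi}$. There are at least $m/(2k)$ complete blocks, so $e_m^{-\chi}\ge\frac12cm(C_1k^{-s})^{-q\chi}$, which is the stated estimate.
\end{proof}

\section{Lower Bounds for Weak Greedy Algorithms with Limited Memory}\label{lower}

We now describe a random set and a rule for selecting weak greedy answers from it that delay every algorithm with small memory. At first, the elements of the set are not normalized.

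Fix integers $\lambda,B\ge1$, a number $\theta\in(0,1]$, and a weakness parameter
$$
0<\ell<\mu:=(1-\theta^2/2)\lambda^{-1/2}.
$$
With $\gamma$ and $\kappa$ from \eqref{kappa}, put
\begin{equation}\label{param}
\beta:=\frac{1+\ln(3/\theta)}{\lambda},\quad h:=1+200B\beta\kappa,\quad
\eta:=e^{-8-4h},\quad\sigma:=\frac{\eta\gamma}{2}.
\end{equation}
Given a number of steps $m\geq1$ and an integer memory parameter $K\geq1$, let $L$ be the least integer with $(32B)^L>m$. Define
$$
w:=32^L\lceil2\kappa\rceil K,\qquad
N_1:=\lambda\big\lceil\max\{400Bw,\ \ln(\lambda(m+1)^2)\}\big\rceil,
$$
and $N_j:=16^{j-1}N_1$, $N:=N_{L+1}$, $\varrho:=\sigma^{L+1}$.

For $j=1,\ldots,L$, let $A_j$ be independent $N_j\times N_{j+1}$ matrices with independent centered Gaussian entries of variance $1/(36N_j)$. Let $T_{L+1}$ be the identity on $\R^N$, let $T_j:=A_jT_{j+1}$, and set
$$
\Psi_j:=\{\sigma^jT_j^Ty:\ y\in\R^{N_j},\ \|y\|\le1\},\qquad\Psi:=\Psi_1\cup\cdots\cup\Psi_{L+1}.
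$$
We call $j$ the {\it level}. The last level is the ball of radius $\varrho$, and all the others lie in $\range A_L^T$. For $r\in\R^N$,
$$
p(r):=\max_{\psi\in\Psi}\lan r,\psi\ran=\max_j\sigma^j\|T_jr\|.
$$

Split the coordinates of $\R^{N_j}$ into $\lambda$ groups of equal size. Let ${\mathcal S}_j$ be the union of $\theta$-nets of the unit spheres of the corresponding coordinate subspaces, listed in a fixed order. A unit vector $z$ has norm at least $\lambda^{-1/2}$ on one of the groups, and therefore $\lan y,z\ran\ge\mu$ for some $y\in{\mathcal S}_j$. We can take $|{\mathcal S}_j|\le\lambda(3/\theta)^{N_j/\lambda}$, and the choice of $N_1$ then gives
\begin{equation}\label{count}
1+m|{\mathcal S}_j|\le e^{\beta N_j},\qquad(m+1)^2\le e^{\beta N_j},\qquad K\le\beta N_j.
\end{equation}

The steps $1,2,\ldots$ are divided into consecutive {\it $j$-windows} of length $\tau_j:=wB^{j-1}$. The rule keeps for each level $j$ a list of vectors from ${\mathcal S}_j$, whose span is denoted by $Y_j$.

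\medskip
\noindent{\bf Selection rule}:
\begin{itemize}
\item At the beginning of each $j$-window, empty the list of level $j$. Answer the query $0$ by $0$. For a query $r\ne0$, compute
$$
p_0(r):=\max_j\sigma^j\|P_{Y_j}T_jr\|.
$$
\item {\bf Old answer}: If $p_0(r)\ge\ell p(r)$, let $j$ be the least level that attains $p_0(r)$. Return $\sigma^jT_j^Ty$, where $y:=P_{Y_j}T_jr/\|P_{Y_j}T_jr\|$.
\item {\bf New answer of level $j$}: Otherwise, let $j$ be the least level that attains $p(r)$, and let $z:=T_jr/\|T_jr\|$. Take the first $y\in{\mathcal S}_j$ with $\lan y,z\ran\ge\mu$, append it to the list of level $j$, and return $\sigma^jT_j^Ty$.
\end{itemize}
Every answer $\psi$ satisfies $\lan r,\psi\ran\ge\ell p(r)$. At a new answer of level $j+1\ge2$, with $Y_{j+1}$ taken before $y$ is appended, we have
\begin{equation}\label{new}
\lan y,z\ran\ge\mu,\qquad\|P_{Y_{j+1}}z\|<\ell,\qquad\|A_jz\|\le\sigma.
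\end{equation}
The last inequality follows from $\sigma^j\|T_jr\|\le\sigma^{j+1}\|T_{j+1}r\|$.

Let $\e$ be the first coordinate vector of $\R^N$. In the next lemma, algorithms receive the answers of this rule in place of the $\varphi_t$, and $V^\sharp$ means $V+\R\e$.

\begin{lemma}\label{key}
With probability at least $9/10$ over $A_1,\ldots,A_L$, the following statements hold.
\begin{itemize}
\item[(a)] $\|A_j\|\le1$ for all $j$, and $\dist(\e,\range A_L^T)\ge1/2$.
\item[(b)] No $K$-vector algorithm receives a new answer of level $L+1$ in its first $m$ steps.
\end{itemize}
The same is true if {\rm(b)} refers instead to one given $K^2$-bit algorithm with a given seed.
\end{lemma}

\begin{proof}
We have $\|A_j\|>1$ with probability at most $e^{-N_j/2}$. The squared norm of the projection of $\e$ onto $\range A_L^T$ has mean $1/16$, so it exceeds $3/4$ with probability at most $1/12$. This takes care of (a). For (b), define
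$$
n_j:=\min\{\tau_j,m\}\,(32B)^{-(j-1)},\qquad j=1,\ldots,L+1.
$$
Then $n_{j+1}\le n_j/32$ and $n_{L+1}<1$. We say that level $j$ {\it overflows} when its list has more than $n_j$ entries. It is enough to show that no level overflows in the first $m$ steps. Level $1$ cannot overflow, since a step adds at most one entry.

\smallskip
{\it The record of an overflow.} Suppose that the first overflow occurs at Step $t_1\le m$ and at level $j+1$. Let $t_0+1$ be the first step of the $(j+1)$-window that contains $t_1$. At Step $t_1$, the list of level $j+1$ has $\nu:=\lfloor n_{j+1}\rfloor+1\le w$ entries, and the list of each level $i\ge j+1$ has at most $32^{-(i-j-1)}\nu$ entries. The interval $(t_0,t_1]$ meets at most $2\min\{\tau_{j+1},m\}/\min\{\tau_j,m\}$ of the $j$-windows. It therefore contains at most $64Bn_{j+1}\le64B\nu$ new answers of level $j$. Moreover, $t_0>0$ is possible only if $\tau_{j+1}<m$, and in that case
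\begin{equation}\label{warm}
\nu>n_{j+1}=32^{-j}w\ge2\kappa K.
\end{equation}

The {\it record} of the overflow consists of
\begin{itemize}
\item the numbers $t_0$ and $t_1$;
\item the times and the vectors $y$ of the new answers of level $j$ in $(t_0,t_1]$;
\item the lists of the levels $i\ge j+1$ at Step $t_1$, with the time of each entry;
\item for a $K^2$-bit algorithm and $t_0>0$, its state after Step $t_0$.
\end{itemize}
For fixed $j$, we call any data of this form that obey the above bounds a record, whether or not they come from a run. The set of records does not depend on the matrices. By \eqref{count}, there are at most $e^{\beta N_ix}$ sequences of at most $x$ pairs from $\{1,\ldots,m\}\times{\mathcal S}_i$. Also,
$$
\sum_{i\ge j+1}32^{-(i-j-1)}\nu N_i\le32\nu N_j,
$$
and when the state is included, \eqref{count} and \eqref{warm} give $2^{K^2}\le e^{\beta\nu N_j}$. Thus, with $n:=\lceil\nu/(2\kappa)\rceil$, the number of records is at most
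\begin{equation}\label{records}
e^{(1+64B+32+1)\beta\nu N_j}\le e^{200B\beta\kappa nN_j}=e^{(h-1)nN_j}.
\end{equation}

\smallskip
{\it The subspace determined by a record.} Given a record, let $Y\subset\R^{N_j}$ be the span of its vectors of level $j$ and, if $j\ge2$, of $\range A_{j-1}^T$. Since $N_j\geq400Bw$,
\begin{equation}\label{dim}
\dim Y+2\nu+1\le N_j/16+67Bw\le N_j/4.
\end{equation}
We call the matrices $A_i$, $i\ne j$, together with $P_YA_j$, the {\it visible data}. They determine $T_i$ for $i>j$, and $T_j^Ty$ for $y\in Y$. They also determine $T_i$ for $i<j$, because $A_{j-1}A_j=A_{j-1}P_YA_j$.

We claim that there is a subspace $U\subset\R^{N_{j+1}}$ with $\dim U\le N_j/4$, depending only on the record and the visible data, with the following property. If the record comes from a run, then the vectors $z_1,\ldots,z_\nu$ that appear in the new answers of level $j+1$ in $(t_0,t_1]$ satisfy
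\begin{equation}\label{contain}
z_1,\ldots,z_\nu\in U+U_0\quad\text{for some subspace $U_0$ with }\dim U_0\le\frac{\nu}{2\kappa}.
\end{equation}

For $K$-vector algorithms, we take
$$
U:=T_{j+1}\Big(\R\e+T_j^TY+\sum_{i>j}T_i^TY_i\Big),
$$
where the $Y_i$ are the spans of the recorded lists. The bound on $\dim U$ is \eqref{dim}. The space in parentheses contains all the answers given in $(t_0,t_1]$, since $T_j^TY$ contains $\Psi_i$ for $i<j$, and the lists of the levels $i>j$ only grow during this interval. Hence \eqref{contain} holds with $U_0:=T_{j+1}V_{t_0}$. Indeed, $U_0=\{0\}$ if $t_0=0$, and otherwise \eqref{warm} applies.

For a $K^2$-bit algorithm, we simulate the steps in $(t_0,t_1]$. The simulation starts from the recorded state, or from the zero state if $t_0=0$. The lists of the levels $i\le j+1$ start empty, and the other lists start with their recorded entries of time at most $t_0$. Lists are emptied at the usual times. At a recorded time of level $j$, we append the recorded vector $y$ and return $\sigma^jT_j^Ty$. At every other time, we apply the selection rule with level $j$ left out of the maximum that defines $p(r)$, but not out of $p_0(r)$. Since $Y_j\subset Y$ throughout, the simulation uses only the record and the visible data.

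If the record comes from a run, the simulation reproduces this run, by induction on the step. An old answer is reproduced, because $p_0(r)$ is unchanged and $p(r)$ can only decrease. A new answer of level $i\ne j$ is reproduced, because $p(r)$ and the least level that attains it are unchanged. The new answers of level $j$ are in the record. We let $U$ be the span of $T_{j+1}r_t$ over the simulated queries at the $\nu$ recorded times of level $j+1$, and take $U_0:=\{0\}$. The claim is proved.

\smallskip
{\it The union bound.} Fix a record and put $G:=(I-P_Y)A_j$. Once the $A_i$, $i\ne j$, are given, $Y$ is fixed and $G$ is independent of $P_YA_j$. So, conditionally on the visible data, the map $G:U\to Y^\perp$, written in orthonormal bases, satisfies the assumptions of Lemma \ref{gauss} with $N_j$ in place of $N$. Note that $\|G\|\le\|A_j\|$. By \eqref{records}, outside an event of probability $e^{-nN_j}\le e^{-N_j}$, the following holds whenever $\|A_j\|\le1$: for no record is $G$ $\eta$-small on an $n$-dimensional subspace of $U$.

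Assume this, and suppose that some run has its first overflow at level $j+1$. Consider its record. Let $W$ be the span of those right singular vectors of the restriction of $G$ to $U+U_0$ whose singular values are at most $\eta$, including the kernel. Since $G$ is $\eta$-small on $W\cap U$,
$$
\dim W\le n-1+\dim U_0<\nu/\kappa.
$$
On the other hand, \eqref{new} and \eqref{contain} give
$$
\dist(z_i,W)\le\eta^{-1}\|Gz_i\|\le\eta^{-1}\|A_jz_i\|\le\sigma/\eta=\gamma/2.
$$
By \eqref{new}, Lemma \ref{potential} applies and yields $\nu\le\kappa\dim W$, a contradiction.

For $K$-vector algorithms, $U$ and hence the exceptional events do not depend on the algorithm. In both models, the total probability of the exceptional events is at most $1/12+\sum_j(e^{-N_j/2}+e^{-N_j})<1/10$.
\end{proof}

It remains to choose the parameters. Since $(32B)^{L-1}\le m<(32B)^L$, we have $N+1\le C'K\,512^L$, and therefore
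\begin{equation}\label{size}
N+1\le CKm^{\zeta},\qquad\varrho\ge C^{-1}m^{-b},
\end{equation}
where
$$
\zeta:=\frac{\ln512}{\ln(32B)},\qquad b:=\frac{\ln(1/\sigma)}{\ln(32B)},
$$
and $C',C\geq1$ depend only on $\lambda,B,\theta,\ell$. We use two choices.
\begin{itemize}
\item {\bf Choice I:} Take $\lambda\ge16$, $\theta=1$, $\ell=(8\lambda)^{-1/2}$ and $B=\lfloor\lambda/\ln\lambda\rfloor$. Then $\gamma=\ell$, $\kappa=18\ln(16\lambda)$ and $\beta\le3/\lambda$. Thus $h$ is bounded by an absolute constant, and $\sigma$ is within absolute constant factors of $\lambda^{-1/2}$. As $\lambda\to\infty$, we get $\zeta\to0$ and $b\to1/2$.
\item {\bf Choice II:} Given any $\ell\in(0,1)$, take $\lambda=1$ and $\theta=\sqrt{1-\ell}$, so that $\mu=(1+\ell)/2$. As $B\to\infty$, we get $\zeta\to0$.
\end{itemize}
We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $s>0$ and $\eps>0$. There are $\ell\in(0,1)$ and $c>0$, depending only on $s$ and $\eps$, with the following property. For all integers $k,m\ge1$, there are a Hilbert space $H$ with $\dim H\le c^{-1}km^\eps$ and a point $\bar x\in H$, such that for $E(x)=\|x-\bar x\|^2$ the following hold.
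\begin{itemize}
\item[(i)] There is a dictionary that satisfies {\bf (W)} and $\|\bar x\|_1\le1$, for which every $k$-vector algorithm has a realization with weakness $\ell$ such that
\begin{equation}\label{bound}
e_m\ge c\,m^{-1-\eps}k^{-2s}.
\end{equation}
\item[(ii)] For every randomized algorithm with $k\dim H$ bits, there are such a dictionary and a deterministic rule for selecting answers with weakness $\ell$, for which \eqref{bound} holds with probability at least $9/10$.
\end{itemize}
If instead an arbitrary $\ell\in(0,1)$ is prescribed, the same statements hold with \eqref{bound} replaced by
$$
e_m\ge c\,m^{-2b-2s\eps}k^{-2s},
$$
where $c=c(s,\eps,\ell)$, and $b=b(\eps,\ell)$ does not depend on $s$.
\end{theorem}

\begin{proof}
We use the construction with $K:=\lceil Cm^\zeta\rceil k$, and let $H:=\R^N\oplus\R u_0$, where $u_0$ is a unit vector orthogonal to $\R^N$. By \eqref{size},
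$$
k\dim H\le K^2,\qquad\dim H\le2C^2km^{2\zeta}.
$$
Put $a:=\sqrt{1-\ell^2}\,N^{-s}$ and $\bar x:=a\varrho\,\e$. Neither $H$ nor $\bar x$ depends on the matrices. If the matrices satisfy (a) of Lemma \ref{key}, then $\Psi$ lies in the unit ball, and we define
$$
\D:=\Big\{a\psi\pm\sqrt{1-a^2\|\psi\|^2}\,u_0:\ \psi\in\Psi\Big\}.
$$
This is a dictionary for $H$. It lies within distance $a\le N^{-s}$ of the line $\R u_0$, and $d_n(\D)=0$ for $n>N$, so {\bf (W)} holds. The point $\bar x$ is the average of two elements of $\D$, and hence $\|\bar x\|_1\le1$.

To answer a query $r+r_0u_0$, $r\in\R^N$, we obtain $\psi$ from the selection rule applied to $r$, and return the corresponding $\varphi\in\D$ with the sign of $r_0$ (plus if $r_0=0$). Then
$$
\lan r+r_0u_0,\varphi\ran\ge\ell\big(a\,p(r)+|r_0|\big)\ge\ell\sup_{\varphi'\in\D}|\lan r+r_0u_0,\varphi'\ran|,
$$
so \eqref{weak} holds. After projection onto $\R^N$, a $k$-vector algorithm becomes a $K$-vector algorithm in the sense of Lemma \ref{key}. An algorithm with $k\dim H$ bits becomes a $K^2$-bit algorithm, since $\varphi$ is a function of $\psi$ and the query. (This function can be defined arbitrarily for $\|\psi\|>1$.)

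For (i), we fix matrices that satisfy (a) and (b). For (ii), Fubini's theorem provides matrices that satisfy (a) and for which (b) holds with probability at least $9/10$ over the seed. When (b) holds, the list of level $L+1$ stays empty, and all the answers lie in $\range A_L^T\oplus\R u_0$. The output $x_m$ lies there too, so by (a) and \eqref{size},
$$
e_m=\|x_m-\bar x\|^2\ge(a\varrho/2)^2\ge c\,k^{-2s}m^{-2b-4s\zeta}.
$$
Choice I with $\lambda$ large enough gives \eqref{bound}. Choice II with $2\zeta\le\eps$ gives the last statement.
\end{proof}

Together, Theorems \ref{thupper} and \ref{main} determine the rate for $q=2$ under {\bf (W)}. They also determine it under {\bf (E)}, with a suitable $C_0=C_0(s)$, for $k\le m$ and for deterministic algorithms that learn about $\D$ only from the answers. To see this, put $J:=m+N$ and repeat the proof with
$$
a:=\sqrt{1-\ell^2}\,(N\ln^2J)^{-s}(\ln J)^{-1/2},
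$$
which costs only a power of $\ln(m+1)$. Then keep only those elements of $\D$ that come from the $m$ answers of the run or from $\varrho$ times a coordinate vector. The run remains a realization for this smaller dictionary, and still $\|\bar x\|_1\le1$. Its symmetric convex hull lies in $[-1,1]u_0+aF$, where $F$ is the symmetric convex hull of $J$ vectors in the unit ball of $\R^N$. The $n$-th entropy number of $F$ is ${\mathcal O}(\sqrt{(\ln J)/n})$ by Maurey's sampling argument \cite{P}, and ${\mathcal O}(2^{-n/N})$ by the bound on nets. Using the first estimate for $n\le N\ln^2J$ and the second for larger $n$, we obtain {\bf (E)}.

Let us also explain why we work with weak steps. With unrestricted coefficients, exact steps can be used to fetch old elements again. Let $E(x)=\|x-\bar x\|^2$, and let $\D$ be a finite dictionary in $\R^d$ for which the numbers $\lan\bar x,\varphi\ran$, $\varphi\in\pm\D$, are distinct. Then for $\ell=1$ some $2$-vector algorithm finds $\bar x$ in at most $d^2$ steps.

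Indeed, given a stored vector $u$, consider the convex hull of the distinct planar points $(\lan\bar x,\varphi\ran,\lan u,\varphi\ran)$, $\varphi\in\pm\D$. Let $S_u$ be the span of those $\varphi$ that give its vertices. Each of them is, up to sign, the only answer to some query in $\spn\{\bar x,u\}$. So $P_{S_u}\bar x$ can be accumulated in a second vector in at most $d$ steps. If $v:=\bar x-P_{S_u}\bar x\ne0$, replace $u$ by $u+tv$, with $t$ slightly larger than the largest value that leaves the polygon unchanged. The old vertices do not move and remain vertices, and a new vertex appears that comes from an element outside $S_u$. Hence $S_u$ grows, and starting from $u=0$ we need at most $d$ such rounds.

\section{The Convex Feasibility Problem with Limited Memory}\label{feas}

In this problem, the algorithm has to find a point of an unknown convex set $Q$ that lies in the unit ball of $\R^d$ and contains a ball of radius $\delta$. For a query $x\notin Q$, a separation oracle returns a unit vector $g$ with $\lan g,x'\ran<\lan g,x\ran$ for all $x'\in Q$. The choice of $g$ may depend on the earlier queries. Algorithms with $M\ge1$ bits are defined as in \S\ref{prel}, and we count the output as the last query.

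\begin{theorem}\label{thfeas}
For every $\eps\in(0,1)$ there is $c>0$ with the following property. Let $d\ge1$ and $0<\delta<1$. If a randomized algorithm with $M$ bits and $m$ queries succeeds with probability at least $1/2$ for every such set and every separation oracle, then
$$
M>c\,d^2\delta^{\eps}\qquad\text{or}\qquad m>c\,\delta^{-2+\eps}.
$$
\end{theorem}

\begin{proof}
Suppose that both inequalities fail. We use the construction of \S\ref{lower} with $K:=\lceil\sqrt M\rceil$ and Choice I, where $\lambda$ is so large that $\zeta\le\eps/4$ and $b\le1/2+\eps/4$. If $c$ is small enough, \eqref{size} gives
$$
N\le2C\sqrt c\,d\,\delta^{\eps/2}\delta^{-\eps/2}\le d,\qquad
\frac{\ell\varrho}{8}\ge\frac{\ell\delta}{8C\sqrt c}\ge\delta.
$$
We regard $\R^N$ as a subspace of $\R^d$ and define
$$
Q:=\Big\{x:\ \|x\|\le1,\ \lan x,\e\ran\ge\tfrac14,\ \lan x,\psi\ran\le\tfrac18\ell\varrho\ \text{ for all }\psi\in\Psi_1\cup\cdots\cup\Psi_L\Big\}.
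$$
Under (a) of Lemma \ref{key}, there is a unit vector $v\in\ker A_L$ with $\lan v,\e\ran\ge1/2$, and all $\psi\in\Psi$ have norm at most one. Thus $Q$ contains the ball with center $\frac34v$ and radius $\ell\varrho/8\ge\delta$.

If a query $x$ has $\lan x,\e\ran<1/4$, the oracle returns $-\e$ and passes the query $0$ to the selection rule. Otherwise, it passes the projection $r$ of $x$ onto $\R^N$, receives $\psi$, and returns $\psi/\|\psi\|$. In the latter case,
$$
\lan x,\psi\ran\ge\ell p(r)\ge\ell\varrho\|r\|\ge\ell\varrho/4.
$$
Until the first new answer of level $L+1$, the element $\psi$ belongs to one of the first $L$ levels. So $x\notin Q$, and the returned vector separates $x$ from $Q$. From that answer on, we let the oracle respond in any valid way.

Up to that moment, the algorithm acts on the selection rule as a $K^2$-bit algorithm. By Lemma \ref{key} and Fubini's theorem, there are matrices satisfying (a) for which, with probability at least $9/10$, none of the $m$ queries lies in $Q$. This contradicts the assumed success probability.
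\end{proof}

In particular, let $\delta\ge d^{-A}$ with $A$ fixed, and let $u<1$. Then algorithms with $d^{1+u}$ bits need $\delta^{-2+o(1)}$ queries as $\delta\to0$. Neither the exponent $2$ of the queries nor the threshold $u=1$ can be improved, because of gradient descent and cutting plane methods, respectively. Theorem \ref{thfeas} does not address the corresponding question from \cite{WS} for a fixed convex function with an exact subgradient oracle.

\end{document}
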